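# The Extension Complexity of the Arc-Path Polytope for the Rural Postman Problem with Time Dependent Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arc-path formulation of Tan and Sun for the time dependent rural postman problem is built on the polytope of arc-path alternation sequences. This paper asks on which networks that polytope has a small linear description, extra variables being allowed. Consider a simple strongly connected network with $m$ arcs, $K$ of them required. Let $\kappa$ be the least number of required arcs to be set aside so that no two of the others are consecutive and all paths between them meet one common vertex. Suppose that no vertex is the head, or the tail, of more than half of the required arcs, which is always true in the Chinese postman case. We prove that the smallest description has between $(2K/\kappa)^{\alpha\kappa}$ and $(2K/\kappa)^{\beta\kappa}m^{\beta}$ inequalities, for absolute constants $\alpha,\beta>0$. For a slightly smaller polytope, bounds of the same form hold without the degree condition. The main tool is a lower bound for packing a few long jobs among many short ones, which also applies to makespan scheduling.

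**Keywords:** Time Dependent, Rural Postman Problem, Polyhedral Combinatorics, Extended Formulation, Arc-Path Formulation.

## 1 Introduction

Let $D(V,A)$ be a directed network with a depot $v_0$ and a set $A_R\subseteq A$ of required arcs, in which the time needed to cross an arc depends on when it is entered. The Rural Postman Problem with Time Dependent Travel Times (RPPTDT) asks for a quickest closed walk from $v_0$ that covers $A_R$. Tan and Sun [1] wrote such a walk as a sequence in which required arcs alternate with connecting paths. The constraints of their model that do not mention time define the polytope of arc-path alternation sequences (APAS). In their experiments, inequalities for this polytope closed most of the gap left by the linear relaxation.

This polyhedral work was continued in [2,3]. Later methods include branch and bound [4] and a time-space model that keeps the arc-path alternation [5]. It does not seem to have been asked how far the polyhedral approach can go on a given network. For which $D$ and $A_R$ can the APAS polytope be described completely by a linear program of moderate size?

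The measure suited to this question is extension complexity [6]. It is exponential for the traveling salesman and matching polytopes [7,8], and hence for the APAS polytopes of special networks built to encode them. That says nothing about a prescribed network. On a directed circuit, for example, the routing problem is trivial, and one might expect a simple polytope.

In this paper the question is answered network by network. The size of the smallest formulation is governed by the number of required arcs that keep the network from having a single hub. The upper and lower bounds agree up to a constant in the exponent and a polynomial factor, unless almost all required arcs share a head or a tail. This exception disappears once one kind of redundant circuit is forbidden. In the Chinese postman case the polytope needs exponentially many inequalities on every planar network, including the directed circuit.

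The lower bound rests on a new result about packings. Its proof adapts Rothvoss's method for the matching polytope [8]. The closest earlier result is that of Sinha [9], who combined this method with entropy to obtain a bound of binomial type from small odd sets. In our setting the odd sets are large, and it is the non-bipartite part of each solution that is small. Tiwary, Verdugo and Wiese [10] proved a bound of $2^{\Omega(J/\log J)}$ for scheduling $J$ jobs of lengths 1 and 2. Our result gives $2^{\Omega(J)}$ and also applies when the long jobs are few. Parameterized lower bounds for another polytope appear in [11].

Sect. 2 recalls the formulation, and Sect. 3 states the results. Sect. 4 evaluates the bounds on particular networks, Sect. 5 gives the application to scheduling, and Sect. 6 concludes. The longer proofs are in Appendices A–C.

## 2 Problem Formulation

Throughout, $D$ is strongly connected and has no loops or parallel arcs. Paths and circuits are directed and simple, and logarithms are binary.

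#### Constants

$n=|V|$, $m=|A|$, and $K=|A_R|\ge2$;

$t(a)$, $h(a)$ = the tail and the head of arc $a$;

$\delta^+(v)$, $\delta^-(v)$ = the sets of arcs leaving and entering $v$;

$\sigma$ = the largest number of required arcs with a common head or with a common tail.

#### Decision variables

$x_a^k=1$ if $a\in A_R$ is serviced in position $k$, and 0 otherwise $(k=1,\dots,K)$;

$y_a^k=1$ if $a\in A$ is used in the $k$th connection, and 0 otherwise $(k=1,\dots,K+1)$.

The constraints of [1] that do not involve time are

$$\sum_{k=1}^K x_a^k=1\quad(a\in A_R),\qquad \sum_{a\in A_R}x_a^k=1\quad(k\le K),\tag{1}$$

$$y^k(\delta^+(v))\le1\quad(k\le K),\qquad y^k(\delta^-(v))\le1\quad(k\le K+1),\tag{2}$$

$$y^k(\delta^+(v))-y^k(\delta^-(v))=x^{k-1}(\delta^-(v))-x^k(\delta^+(v))\quad(k\le K+1),\tag{3}$$

where $v$ ranges over $V$. The terms $x^0(\delta^-(v))$ and $x^{K+1}(\delta^+(v))$ stand for 1 if $v=v_0$ and for 0 otherwise. The APAS polytope $P$ is the convex hull of the binary solutions of (1–3).

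Constraint (1) selects an order $a_1,\dots,a_K$ of the required arcs. For $2\le k\le K$, Constraints (2) and (3) say that $y^k$ is a *link* from $h(a_{k-1})$ to $t(a_k)$. A link from $u$ to $v\ne u$ is a path from $u$ to $v$ together with any number of circuits, all mutually vertex-disjoint. A link from $u$ to $u$ is a family of vertex-disjoint circuits, one of which may pass through $u$.

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. It does not increase on passing to a face or an affine image, and it exceeds $\dim Q$ when $\dim Q\ge1$. Since $P$ projects onto the assignment polytope,

$$\mathrm{xc}(P)\ge K.\tag{4}$$

We use two known results on extension complexity.

- **Yannakakis [6].** Take finitely many affine functions that are nonnegative on $Q$, and finitely many points of $Q$. The matrix of their values is a sum of at most $\mathrm{xc}(Q)+1$ nonnegative matrices of rank one.
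- **Balas [12].** The convex hull of polytopes $Q_1,\dots,Q_l$ has extension complexity at most $\sum_i(\mathrm{xc}(Q_i)+1)$.

## 3 Results on the APAS Polytope

A *pair* is an ordered pair $(a,b)$ of distinct required arcs. A *trip* from $a$ to $b$ is a path from $h(a)$ to $t(b)$. The pair is *consecutive* if $h(a)=t(b)$, and its trip is then a single vertex. A vertex $c$ is a *hub* of a set $O\subseteq A_R$ if it lies on every trip between distinct arcs of $O$. Define

$$\kappa'=\min\{|A_R\setminus O|: O\text{ has a hub}\},$$

$$\kappa=\min\{|A_R\setminus O|: O\text{ has a hub and contains no consecutive pair}\}.$$

Arcs with a common head, or a common tail, form an admissible set $O$. Hence $\kappa'\le\kappa\le K-\sigma$. Put

$$\varphi(i,j)=i\log(2j/i)\quad(1\le i\le j),\qquad\varphi(0,j)=0.$$

For $i\le j/2$, this is $\log\binom ji$ up to a constant factor.

**Theorem 1.** There are absolute constants $\alpha,\beta>0$ such that, for all $D$, $A_R$ and $v_0$ as in Sect. 2,

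$$2^{\alpha\varphi(\kappa,K-\sigma)}\le\mathrm{xc}(P)\le2^{\beta\varphi(\kappa,K)}m^\beta .$$

The lower bound is proved in Appendix B and the upper bound in Appendix C. If $\sigma\le K/2$, then $\varphi(\kappa,K-\sigma)\ge\varphi(\kappa,K)/2$, so the exponents have the same order. This remains true for $\sigma\le(1-\varepsilon)K$ with any fixed $\varepsilon>0$.

**Corollary 1.** In a class of instances with $\sigma\le K/2$ and $m\le K^{O(1)}$, the APAS polytopes have formulations of polynomial size if and only if $\kappa$ is bounded.

*Proof.* By Theorem 1, polynomial size is equivalent to $\kappa\log(2K/\kappa)=O(\log K)$. This holds for bounded $\kappa$. Conversely, it gives $\kappa=O(\log K)$, so $\log(2K/\kappa)\ge\frac12\log K$ for large $K$, and therefore $\kappa=O(1)$. $\square$

The parameter $\sigma$ enters only because (1–3) allow a circuit through the common vertex of two consecutive arcs. Let $P'$ be the convex hull of the binary solutions in which no circuit of $y^k$ passes through $h(a_{k-1})$, for $2\le k\le K$. Let $P''$ be the convex hull of those with no circuits at all. Then $P''\subseteq P'\subseteq P$.

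**Theorem 2.** There are absolute constants $\alpha,\beta>0$ such that, for all $D$, $A_R$ and $v_0$ as in Sect. 2,

$$2^{\alpha\varphi(\kappa',K)}\le\mathrm{xc}(P')\le2^{\beta\varphi(\kappa',K)}m^\beta .$$

The lower bound also holds for $P''$.

The proof is given at the end of Appendix C. The last statement shows that the difficulty remains after all the isolated circuits discussed in [1] have been cut off.

Both lower bounds come from one polytope. For positive integers $q$ and $s$, put

$$w=1600,\qquad r=qw+2,\qquad N=qws+2 .$$

Take $N$ machines and $2N-1$ jobs, and divide the machines into $r$ *lists* whose sizes differ by at most one. A *packing* blocks $r$ machines and puts exactly two jobs on each other machine, leaving $2r-1$ jobs unassigned. It is *proper* if it blocks one machine in each list. One may think of a blocked machine as occupied by a long job. The incidence vector of a packing has $z_j=1$ if machine $j$ is blocked and $z_{uj}=1$ if job $u$ is on machine $j$. Let $Q(q,s)$ be the convex hull of the proper packings.

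**Theorem 3.** There is a constant $s_0$ such that $\mathrm{xc}(Q(q,s))\ge s^{q/500}$ for all $q\ge1$ and $s\ge s_0$.

Appendix A contains the proof. The next theorem shows that the bounds can be estimated efficiently on a given network.

**Theorem 4.** The numbers $\kappa$ and $\kappa'$ can be approximated within a factor of 2 in polynomial time.

*Proof.* For each vertex $c$, form a graph on $A_R$ in which two arcs are adjacent if some trip from one to the other avoids $c$. Then $\kappa'$ is the least vertex cover number of these $n$ graphs. Joining also the consecutive pairs gives $\kappa$. A maximal matching determines each vertex cover number within a factor of 2. $\square$

## 4 Results for Particular Networks

We first consider the Chinese postman case.

**Corollary 2.** If $A_R=A$, then $\kappa\ge n/2$ and $\log\mathrm{xc}(P)=\Theta(\varphi(\kappa,m))$. In particular, $\mathrm{xc}(P)=2^{\Theta(m)}$ whenever $m=O(n)$. For every such instance, dense or not, $\mathrm{xc}(P)\ge2^{\Omega(\sqrt m\log m)}$, and this order of the exponent is attained.

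*Proof.* Every vertex has an entering and a leaving arc, and $\sigma\le n-1$. Hence $m\ge\sigma+n-1\ge2\sigma$. To destroy all consecutive pairs, one must set aside at least one arc at each vertex, so $\kappa\ge n/2\ge\sqrt m/2$. The bounds now follow from Theorem 1, since $\varphi(i,j)\ge\varphi(i',j)/2$ for $i'\le i\le j$.

For the last claim, take a vertex $c$ and disjoint sets $V_1,V_2$ of $l$ further vertices each. Take all arcs from $c$ to $V_1$, from $V_1$ to $V_2$, and from $V_2$ to $c$. Then $m=l^2+2l$, and setting aside the arcs at $c$ shows that $\kappa\le2l$. $\square$

For rural examples, call a union of directed triangles with one common vertex a *flower*, and require the arc opposite this centre in each triangle. A flower has $\kappa=0$.

Now join the centres of two flowers by two opposite arcs. Let the flowers have $l$ and $K-l$ triangles, where $2\le l\le K/2$. A set of required arcs has a hub exactly when it does not contain two arcs from each flower. Hence $\kappa=l-1$. Table 1 collects the resulting estimates.

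**Table 1.** Size of the smallest formulation of the APAS polytope

| Network | Required arcs | $\log\mathrm{xc}(P)$ |
|---|---|---|
| One flower | one in each triangle | $\Theta(\log K)$ |
| Two flowers | one in each triangle | $\Theta(l\log(2K/l))$ |
| Layered network of Corollary 2 | all | $\Theta(\sqrt m\log m)$ |
| Any planar or bounded-degree network | all | $\Theta(m)$ |

## 5 Application in Scheduling

In the scheduling model of [1], vertices are machine states and required arcs are jobs. A hub is then a reset state through which every changeover must pass. Under the assumptions of Corollary 1, the sequencing polytope has a compact formulation exactly when all but boundedly many jobs have such a state and none of these jobs can follow another without a changeover.

Theorem 3 also applies to the usual assignment formulation for identical parallel machines.

**Corollary 3.** Let $q\ge1$ and $s\ge s_0$. Take $N+r$ identical machines, $r$ jobs of length 2 and $2N$ jobs of length 1. The convex hull of the assignment vectors of the schedules with makespan 2 has extension complexity at least $s^{q/500}$.

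*Proof.* Every machine is full in such a schedule. Divide the first $N$ machines into lists as in Sect. 3. Consider the face on which the $i$th long job is confined to the $i$th list and one fixed short job is confined to the last $r$ machines. It projects onto $Q(q,s)$. $\square$

Let $J$ be the number of jobs. With $s=s_0$ the bound is $2^{\Omega(J)}$, which closes the gap between the bounds $2^{\Omega(J/\log J)}$ and $2^{O(J)}$ of [10]. Fixing a large $q$ and letting $s$ grow shows that no formulation has size $g(r)J^{O(1)}$, for any function $g$.

## 6 Conclusions

The size of the smallest linear description of the APAS polytope is controlled by the distance of the network from having a single hub. We determined it, up to a constant in the exponent and a polynomial factor, for $P'$ on every simple strongly connected network, and for $P$ when $\sigma\le(1-\varepsilon)K$. When almost all required arcs share a head or a tail, the bounds for $P$ need not match. The constants are far from practical. The results concern the combinatorial part of the arc-path model, and the effect of the timing constraints remains to be studied.

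## Appendix A: Lower Bound for the Packing Polytope

We define a matrix of slacks in Sect. A.1, bound its positive rectangles in Sect. A.2, and prove Theorem 3 in Sect. A.3. The comparison of two slack values and the random re-splitting in Lemma 1 are ideas of Rothvoss [8]. Sinha [9] used entropy for an unbalanced version of this argument. The conditioning $\Gamma_i$ below is a standard device from lower bounds for set disjointness; see [13]. We assume throughout that $s$ is larger than a suitable absolute constant.

### A.1 Tests and Random Packings

A *test* is a set $U$ consisting of $l\ge1$ machines and $2l-1$ jobs, for some $l$. For any packing $p$, proper or not, put

$$S(U,p)=\#\{\text{jobs of }U\text{ not on a machine of }U\}-\#\{\text{blocked machines of }U\}.$$

This is an affine function of the incidence vector of $p$. If $b\ge1$ machines of $U$ are blocked, the first term is at least $2b-1\ge b$. Hence $0\le S\le2N$.

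A *core* is a set of 2 machines and 3 jobs. A *layout* $\pi$ is a partition of all machines and jobs into a core $C$ and labelled *blocks* $B_{ij}$ $(i\in[q],\ j\in[s])$, each with $w$ machines and $2w$ jobs. A *filling* of a block puts its jobs on its machines, two on each. The number $M$ of fillings of a block is an absolute constant.

Choose $\pi$ uniformly. Then, independently for each row $i$, choose uniformly

- an index $X_i\in[s]$;
- a tuple $Z_i$ of fillings of the blocks $B_{ij}$ with $j\ne X_i$;
- a subset $Y_i\subseteq[s]\setminus\{X_i\}$.

Let $p$ be the packing that blocks the machines of $C$ and of all the $B_{iX_i}$, and fills the other blocks according to the $Z_i$. Let $U$ be the union of $C$ and the blocks $B_{ij}$ with $j\in Y_i$, and let $U^i=U\cup B_{iX_i}$. These are tests, and

$$S(U,p)=1,\qquad S(U^i,p)=w+1.\tag{5}$$

### A.2 Rectangles without Zero Slack

Fix a set $\mathscr U$ of tests and a set $\mathscr P$ of packings such that $S>0$ on $\mathscr U\times\mathscr P$. Let $E$ be the event that $U\in\mathscr U$ and $p\in\mathscr P$, and put

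$$\theta=\Pr[E],\qquad\theta_i=\Pr[U^i\in\mathscr U,\ p\in\mathscr P].$$

For a row $i$, let

$$\Gamma_i=\big(\pi,\ (X_l,Z_l)_{l<i},\ (Y_l)_{l>i}\big).$$

All the following definitions depend on the value of $\Gamma_i$. For $Y\subseteq[s]$, let $f(Y)$ be the conditional probability, given $\Gamma_i$, that the test built with $Y$ in place of $Y_i$ belongs to $\mathscr U$. Let $g(j,Z)$ be the conditional probability that the packing built with $(j,Z)$ in place of $(X_i,Z_i)$ belongs to $\mathscr P$. The rows remain independent given $\Gamma_i$, so

$$\Pr[E\mid\Gamma_i,X_i,Z_i,Y_i]=f(Y_i)\,g(X_i,Z_i).\tag{6}$$

Let $f_0(j)$ and $f_1(j)$ be the means of $f$ over the sets omitting and containing $j$, respectively. Let $\bar g(j)$ be the mean of $g(j,Z)$ over $Z$. Define

$$\mathrm{Forced}(j)=\{j'\ne j:\text{ every }Y\text{ with }j\notin Y\text{ and }f(Y)>0\text{ contains }j'\},$$

$$\mathrm{Gap}(j)=\{j'\ne j:\text{ some filling of }B_{ij'}\text{ occurs in no }Z\text{ with }g(j,Z)>0\}.$$

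Put $L=\lfloor s^{1/4}\rfloor$. An index $j$ is *good* if

- (G1) $f_0(j)\le4f_1(j)$;
- (G2) $|\mathrm{Forced}(j)|\le L$;
- (G3) more than $L$ indices $j'\ne j$ satisfy $j\notin\mathrm{Gap}(j')$.

**Lemma 1.** For every row $i$, $\Pr[E\text{ and }X_i\text{ is good}]\le\theta_i/7800$.

*Proof.* Let $\omega$ record $X_i$ and $\Gamma_i$, except that it gives only the union $F=C\cup B_{iX_i}$ and not its division into these two parts. Given $\omega$, the core $C$ is uniform among the cores in $F$. The numbers $f_1(X_i)$ and $\bar g(X_i)$ depend only on $\omega$, because neither $U^i$ nor $p$ depends on the division. By (6) and (G1),

$$\Pr[E,\ X_i\text{ good}]\le4\,\mathbb E\big[f_1(X_i)\,\bar g(X_i)\,\Pr[X_i\text{ good}\mid\omega]\big].$$

Since $\mathbb E[f_1(X_i)\bar g(X_i)]=\theta_i$, it suffices to show that $\Pr[X_i\text{ good}\mid\omega]\le1/31200$.

Fix $\omega$ and write $j=X_i$. Say that cores $C,C'\subseteq F$ *clash* if they are disjoint, or if they share exactly one machine and at most one job. We claim that $j$ cannot be good for both of two clashing cores.

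Suppose it is. Choose a filling of $F\setminus C'$ as follows. If the cores are disjoint, put the three jobs of $C$ on the two machines of $C$. Otherwise put two jobs of $C\setminus C'$ on the machine of $C\setminus C'$. Complete the filling arbitrarily.

By (G2) for $C$ and (G3) for $C'$, there is an index $j'\ne j$ such that $j'\notin\mathrm{Forced}(j)$ for $C$ and $j\notin\mathrm{Gap}(j')$ for $C'$. The first property gives a test $U_0\in\mathscr U$ with core $C$ whose set in row $i$ omits both $j$ and $j'$. The second gives a packing $p_0\in\mathscr P$ with core $C'$ that blocks $B_{ij'}$ and uses the chosen filling of $F\setminus C'$.

In a row $l<i$, the packing $p_0$ uses the recorded index $X_l$, and $U_0$ avoids it. In a row $l>i$, the test $U_0$ uses the recorded set $Y_l$, and the index blocked by $p_0$ lies outside it. Thus every block in $U_0\setminus C$ is filled with its own jobs and contributes nothing to $S(U_0,p_0)$. The core $C$ contributes $0-0$ if the cores are disjoint and $1-1$ otherwise. So $S(U_0,p_0)=0$, a contradiction. This proves the claim.

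The set $F$ has 1602 machines and 3203 jobs. Let $u,v$ range over $[40]$, and let $e$ range over the 780 two-element subsets of $[40]$. Name 820 machines $\mu_u,\mu_e$, and name 2380 jobs $\tau_e,\tau_{uv}$. For each $u$ and each $e=\{v,v'\}$, form the core

$$\{\mu_u,\ \mu_e,\ \tau_e,\ \tau_{uv},\ \tau_{uv'}\}.$$

Two of these cores with the same $u$, or with the same $e$, share one machine and at most one job. Any other two are disjoint. We thus have $40\cdot780=31200$ mutually clashing cores. After a uniformly random permutation of the machines and of the jobs of $F$, each of them is a uniform core, and $j$ is good for at most one. The required bound follows. $\square$

**Lemma 2.** If $\theta\ge s^{-q/100}$, then $\frac1q\sum_i\Pr[X_i\text{ is good}\mid E]\ge\frac12$.

*Proof.* Fix $i$ and $\Gamma_i$. The triple $W_i=(X_i,Z_i,Y_i)$ is uniform on a set of size $T=sM^{s-1}2^{s-1}$.

Firstly, we define a small exceptional part of this set. Let $I$ be the set of indices violating (G1). Call $j$ *rich* if $|\mathrm{Gap}(j)|\le L$. If there are more than $L$ rich indices, choose $L+1$ of them, and let $I'$ consist of these indices and all members of their sets $\mathrm{Gap}(j)$. Otherwise let $I'$ be the set of rich indices. In both cases $|I'|\le(L+1)^2$, and every rich index outside $I'$ satisfies (G3).

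Let $\mathscr E_i$ be the set of triples $(j,Z,Y)$ that satisfy at least one of the following conditions.

1. $j\in I'$; or $j\in I$ and $|I|\le L$.
2. $j$ is not rich and $g(j,Z)>0$.
3. $|\mathrm{Forced}(j)|>L$ and $f(Y)>0$.
4. $|I|>L$ and $|Y\cap I|\le3|I|/8$.

Under the uniform distribution, these conditions have probabilities at most $O(s^{-1/2})$, $(1-1/M)^L$, $2^{-L}$ and $e^{-\Omega(L)}$, respectively. The last is Hoeffding's bound for at least $|I|-1$ fair coins. Hence $|\mathscr E_i|\le Ts^{-1/3}$.

Secondly, let $\nu$ be the distribution conditioned on $E$. We show that

$$\nu(X_i\text{ is not good})\le3\,\nu(W_i\in\mathscr E_i).\tag{7}$$

Condition $\nu$ further on $\Gamma_i$ and on $X_i=j$, where $j$ is not good. By (6), both $f(Y_i)$ and $g(j,Z_i)$ are positive. If $j$ violates (G2) or (G3), or if $j\in I$ and $|I|\le L$, then $W_i\in\mathscr E_i$ with certainty.

In the remaining case, $j\in I$ and $|I|>L$. Consider the distribution on all subsets of $[s]$ that is proportional to $f$. Each member of $I$ belongs to the random subset with probability below $1/5$. By (6), $Y_i$ has this distribution conditioned on omitting $j$, an event of probability above $4/5$. So the mean of $|Y_i\cap I|$ is below $|I|/4$. By Markov's inequality, condition 4 holds with probability at least $1/3$. This proves (7).

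Thirdly, we compare entropies, all taken under $\nu$. Revealing whether $W_i\in\mathscr E_i$ gives

$$H(W_i\mid\Gamma_i)\le1+\log T-\tfrac13\,\nu(W_i\in\mathscr E_i)\log s.\tag{8}$$

Write $X,Z,Y$ for the full tuples, and put $\Delta=\log(1/\theta)$. The original distribution is uniform, so $H(X,Z,Y\mid\pi)\ge q\log T-\Delta$. Also

$$H(X,Z\mid\pi)+H(Y\mid\pi)\le q\log(sM^{s-1})+qs=q\log T+q.$$

Split $H(W_i\mid\Gamma_i)$ as $H(X_i,Z_i\mid\Gamma_i)+H(Y_i\mid\Gamma_i,X_i,Z_i)$. Further conditioning does not increase entropy. The chain rule, applied forwards to the first terms and backwards to the second, therefore gives

$$\begin{aligned}\sum_iH(W_i\mid\Gamma_i)&\ge H(X,Z\mid\pi,Y)+H(Y\mid\pi,X,Z)\\&=2H(X,Z,Y\mid\pi)-H(Y\mid\pi)-H(X,Z\mid\pi)\\&\ge q\log T-2\Delta-q.\end{aligned}$$

Together with (7) and (8), this yields

$$\frac1q\sum_i\nu(X_i\text{ is not good})\le\frac{18(\Delta/q+1)}{\log s}\le0.18+\frac{18}{\log s}\le\frac12.\qquad\square$$

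Since $2(w+1)\le3900$, Lemmas 1 and 2 show that every rectangle on which $S>0$ satisfies

$$\theta\le s^{-q/100}+\frac1{2(w+1)}\cdot\frac1q\sum_i\theta_i.\tag{9}$$

### A.3 Proof of Theorem 3

*Proof.* Write $\xi=\mathrm{xc}(Q(q,s))$. Let $S^*$ equal $S$ on proper packings and 0 on the others. By Yannakakis's theorem, $S^*$ is a sum of at most $\xi+1$ nonnegative matrices $R$ of rank one.

Write such a matrix as $R(U,p)=a(U)b(p)$ with $0\le a\le1$ and $0\le b\le2N$. It is the integral, over $(\eta,\eta')\in[0,1]\times[0,2N]$, of the indicators of the rectangles $\{a>\eta\}\times\{b>\eta'\}$. The matrix $S$ is positive on each of them. Integrating (9) gives

$$\mathbb E\,R(U,p)\le2Ns^{-q/100}+\frac1{2(w+1)}\cdot\frac1q\sum_i\mathbb E\,R(U^i,p).$$

Let $\gamma$ be the probability that $p$ is proper. Summing over the matrices $R$ and using (5), we obtain

$$\gamma\le2N(\xi+1)s^{-q/100}+\gamma/2 .$$

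The blocked machines form a uniform $r$-subset, so

$$\gamma\ge\lfloor N/r\rfloor^r\Big/\binom Nr\ge(2e)^{-r}\ge6^{-r}.$$

The coordinates $z_j$ alone show that $\dim Q(q,s)\ge N-r\ge N/2$, so $N\le2\xi$. It follows that $16\xi^2\ge6^{-r}s^{q/100}$. Since $r\le1602q$, we have $\xi\ge s^{q/500}$ for all $q$ once $s$ exceeds an absolute constant. $\square$

## Appendix B: Lower Bound for the APAS Polytope

We show that a network far from having a hub contains many pairs that can be forced to stay together in the service order. These pairs play the part of the long jobs.

### B.1 Switches

Given arc weights $\lambda\in\mathbb R^A$, let $\lambda(a,b)$ be the least weight of a link from $h(a)$ to $t(b)$. Two pairs $(a,b)$ and $(a',b')$ on four distinct arcs form a *switch* if, for some $\lambda$,

$$\lambda(a,b)+\lambda(a',b')<\lambda(a,b')+\lambda(a',b).\tag{10}$$

Two pairs on four distinct arcs are *independent* if they have vertex-disjoint trips.

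**Lemma 3.** Pairs $(a,b)$ and $(a',b')$ on four distinct arcs form a switch in each of the following cases.

(i) They are independent.

(ii) $h(a)=t(b)=c$, while $h(a')\ne c$ and $t(b')\ne c$.

*Proof.* For (i), give weight 0 to the arcs of the two trips and weight 1 to all others.

For (ii), we may assume by (i) that every trip from $a'$ to $b'$ contains $c$. Let $W$ be the set of vertices from which $t(b')$ can be reached in $D-c$. A circuit through $c$ contains an arc $e$ with $t(e)\in W\cup\{c\}$ and $h(e)\notin W$. Give $e$ weight $-1$ and all other arcs weight 0. The circuit is a link for $(a,b)$, so the left side of (10) is negative.

A link for $(a,b')$ or $(a',b)$ consists of a trip and circuits of $D-c$. No circuit of $D-c$ contains $e$, since a circuit of $D-c$ that meets $W$ lies in $W$. Every arc of a trip from $a$ to $b'$ has its head in $W$. No arc of a trip from $a'$ to $b$ has its tail in $W\cup\{c\}$. So these links avoid $e$, and the right side of (10) is 0. $\square$

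For disjoint sets $A_1,A_2\subseteq A_R$, a vertex *separates* $A_1$ from $A_2$ if it lies on every trip from an arc of $A_1$ to an arc of $A_2$. By Menger's theorem, either there is such a vertex or there are two vertex-disjoint trips from $A_1$ to $A_2$.

**Lemma 4.** If $O\subseteq A_R$ contains no two independent pairs, then $O$ has a hub after the removal of at most three arcs.

*Proof.* Assume $|O|\ge4$. Fix a pair $(a,b)$ in $O$ and a trip $Q$ from $a$ to $b$. Let $c_1,\dots,c_l=t(b)$ be the vertices separating $a$ from $b$, in their order on $Q$.

If $c_i$ separates an arc $e$ from $b$, then so does each $c_j$ with $j\ge i$. Otherwise we could follow $Q$ to $c_i$ and continue along a trip from $e$ to $b$ that avoids $c_j$. Symmetrically, if $c_j$ separates $a$ from an arc $f$, then so does each $c_i$ with $i\le j$.

For $e\in O\setminus\{a,b\}$, let $i(e)$ be the least $i$ such that $c_i$ separates $e$ from $b$. Choose $e^*$ maximizing $i(e)$, and put $c=c_{i(e^*)}$. Then $c$ separates every such $e$ from $b$. For $f\in O\setminus\{a,b,e^*\}$, Menger's theorem gives a vertex separating $\{a,e^*\}$ from $\{b,f\}$. It is some $c_j$ with $j\ge i(e^*)$, so $c$ separates $a$ from $f$.

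Now let $e,f$ be distinct arcs of $O\setminus\{a,b,e^*\}$, and suppose a trip from $e$ to $f$ avoids $c$. By hypothesis it meets $Q$. A meeting before $c$ gives a trip from $a$ to $f$ avoiding $c$, and a meeting after $c$ gives one from $e$ to $b$. Both are impossible. $\square$

**Lemma 5.** Let $a,b,a',b',o,o',g$ be distinct required arcs, no two of them consecutive, and let $(a,b)$ and $(a',b')$ be independent. Then there is a switch in which one pair consists of two of the arcs $o,o',g$. Its other pair belongs to $\{a,a',z\}\times\{b,b',z\}$, where $z$ is the third of these arcs.

*Proof.* By Lemma 3(i), we may assume that no two pairs of the stated form are independent.

Two vertex-disjoint trips can be rerouted so that one of them starts at $h(o)$. To do so, follow a path from $h(o)$ until it first meets one of the trips, and continue along that trip. Symmetrically, one of them can be made to end at $t(o')$ without changing their starting points.

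Two disjoint trips from $\{o,a,a'\}$ to $\{o',g\}$ would therefore contradict our assumption. So some vertex $v$ separates $\{o,a,a'\}$ from $\{o',g\}$. Likewise, some vertex $u$ separates $\{o,g\}$ from $\{o',b,b'\}$.

Apply both reroutings to disjoint trips of $(a,b)$ and $(a',b')$. By our assumption, $o$ and $o'$ end up on different trips. We obtain disjoint trips $Q_1$ from $o$ to $f$ and $Q_2$ from $e$ to $o'$, with $e\in\{a,a'\}$ and $f\in\{b,b'\}$. Necessarily $u\in Q_1$ and $v\in Q_2$.

Let $V_1$ be the set of vertices reachable from $h(o)$ or $h(e)$ in $D-v$. Let $V_2$ be the set of vertices from which $t(o')$ or $t(f)$ is reachable in $D-u$. Put $W=V_1\cap V_2$. We have $Q_1\subseteq V_1$ and $Q_2\subseteq V_2$, and the two separation properties give the following facts.

- $W$ meets $Q_1$ exactly in the vertices after $u$, and meets $Q_2$ exactly in the vertices before $v$.
- The inner vertices of any path from $u$ to $v$ lie in $W$.
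- A path from $v$ to $t(g)$ avoids $V_1$, and a path from $h(g)$ to $u$ avoids $V_2$. Joining them by $g$ shows that some path from $v$ to $u$ avoids $W$.

From a path from $u$ to $v$, extract a subpath $L_1$ from $Q_1$ to $Q_2$ with no inner vertex on either trip. It starts at or after $u$ and ends at or before $v$. From a path from $v$ to $u$ that avoids $W$, extract in the same way a subpath $L_2$ from $Q_2$ to $Q_1$. It starts at or after $v$ and ends at or before $u$. The inner vertices of $L_1$ lie in $W$ and those of $L_2$ do not, so the two have no inner vertex in common.

Let $D_0=Q_1\cup Q_2\cup L_1\cup L_2$. In $D_0$ the only trip from $o$ to $f$ is $Q_1$, because a path that leaves $Q_1$ can return only to a vertex already visited. Similarly, the only trip from $e$ to $o'$ is $Q_2$. The only circuit of $D_0$ passes through both $u$ and $v$. Since $(o,f)$ and $(e,o')$ are not consecutive, $Q_1$ and $Q_2$ are their only links in $D_0$.

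Give weight $-1$ to the first arc of $L_2$, weight 0 to the other arcs of $D_0$, and weight 2 to all remaining arcs. Then $\lambda(o,f)=\lambda(e,o')=0$. The trips through $L_1$ and $L_2$ show that $\lambda(o,o')\le0$ and $\lambda(e,f)=-1$. Hence $(o,o')$ and $(e,f)$ form a switch. $\square$

### B.2 Movable Pairs

Pairs are *disjoint* if they have no arc in common. A pair is *$d$-movable* if it forms a switch with each of $d$ mutually disjoint pairs. Put $K'=K-\sigma$.

**Lemma 6.** If $\kappa\ge8$ and $K'\ge1200$, there are more than $\kappa/4$ mutually disjoint $d$-movable pairs, where $d=\lfloor K'/600\rfloor$.

*Proof.* Suppose that at most $\kappa/4$ such pairs have been chosen, and let $O$ be the set of required arcs outside them. Then $|O|\ge K/2$. We find a further $d$-movable pair in $O$.

Suppose first that $O$ contains a consecutive pair, with common vertex $c$. At least $K'$ required arcs have a head other than $c$, and at least $K'$ have a tail other than $c$. Lemma 3(ii) and a greedy choice show that the pair is $\lfloor(K'-2)/2\rfloor$-movable, which suffices.

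Otherwise $O$ contains two independent pairs $(a,b)$ and $(a',b')$. If it did not, Lemma 4 would give $\kappa\le\kappa/2+3$. Let $O_0$ consist of the other arcs of $O$, and put $l=|O_0|\ge K/3$.

Suppose that no pair in $O$ is $d$-movable. For each pair $p$ in $O$, take a maximal disjoint family of pairs that form a switch with $p$. Its arcs, fewer than $2d$ in number, meet every pair that forms a switch with $p$. So fewer than $2dl$ two-element subsets of $O_0$ carry such a pair.

By Lemma 5, every three-element subset of $O_0$ contains such a two-element subset for a suitable $p$. Either $p$ is one of the 4 pairs in $\{a,a'\}\times\{b,b'\}$ and the third arc is arbitrary, or $p$ is one of $4l$ pairs and determines the third arc. Therefore

$$\frac{l^3}{12}\le\binom l3<4\cdot2dl\cdot l+4l\cdot2dl=16dl^2 .$$

This gives $d>l/192\ge K/576$, a contradiction. $\square$

**Lemma 7.** If there are $l$ mutually disjoint $d$-movable pairs, where $1\le l\le d$, then $\log\mathrm{xc}(P)=\Omega(\varphi(l,d))$.

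*Proof.* Put $q=\lfloor l/(16ws_0)\rfloor$. If $q=0$, then $l$ is bounded and (4) suffices. Otherwise put $s=\lfloor d/(8wq)\rfloor$. Then $s\ge\max(s_0,2d/l)$, and the parameters of $Q(q,s)$ satisfy $r\le l$ and $4N\le d$. By Theorem 3, it is enough to find a face of $P$ that projects onto $Q(q,s)$.

Assign one of the given pairs $(e_i,f_i)$ to each list $i$. For each machine $j$ of list $i$, choose a pair $(e'_j,f'_j)$ that forms a switch with $(e_i,f_i)$ and is disjoint from all pairs chosen so far. This is possible because fewer than $2r+2N\le d$ arcs have been used at any stage. Since $K\ge2d\ge8N$, we can take $2N-1$ further required arcs to represent the jobs.

Pass to the face on which only the following placements are allowed, by setting all other $x$-variables to zero.

| Arc | Allowed positions |
|---|---|
| $e_i$ | $2j-1$, for $j$ in list $i$ |
| $f_i$ | $2j$, for $j$ in list $i$ |
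| $e'_j$ | $2j-1$ and $2N+2j-1$ |
| $f'_j$ | $2j$ and $2N+2j$ |
| a job | all positions after $2N$ |
| any other required arc | all positions after $4N$ |

For a machine $j$ of list $i$, let $\lambda$ be the weight vector of its switch. By (10), we can choose numbers $\rho(\cdot)$ for the four arcs so that $\lambda(e,f)-\rho(e)-\rho(f)$ is zero for $(e_i,f_i)$ and $(e'_j,f'_j)$, and positive for $(e_i,f'_j)$ and $(e'_j,f_i)$. The linear function

$$\lambda\cdot y^{2j}-\sum_{e\in\{e_i,e'_j\}}\rho(e)x_e^{2j-1}-\sum_{f\in\{f_i,f'_j\}}\rho(f)x_f^{2j}$$

is then nonnegative on our face. Let $F$ be the smaller face on which all $N$ of these functions vanish.

At a vertex of $F$, positions $2j-1$ and $2j$ hold either $(e_i,f_i)$ or $(e'_j,f'_j)$. The first case occurs for exactly one $j$ in each list, and then $e'_j$ and $f'_j$ occupy positions $2N+2j-1$ and $2N+2j$. In the second case those two positions hold jobs. Hence

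$$z_j=x_{e_i}^{2j-1},\qquad z_{uj}=x_u^{2N+2j-1}+x_u^{2N+2j}$$

defines a proper packing.

Conversely, any proper packing can be realized in the first $4N$ positions in this way. Put the unused arcs in the remaining positions. Choose each $y^{2j}$, $j\le N$, to be a link of least weight for its switch, and choose arbitrary paths for the other connections. The result is a point of $F$. Thus $F$ projects onto $Q(q,s)$. $\square$

### B.3 Proof of the Lower Bound in Theorem 1

*Proof.* If $\kappa<8$ or $K'<1200$, then $\varphi(\kappa,K')=O(\log K)$ and (4) suffices. Otherwise apply Lemmas 6 and 7 with $d=\lfloor K'/600\rfloor$ and $l=\min(\lceil\kappa/4\rceil,d)$. We have $d\ge K'/1200$ and $\kappa/1200\le l\le\kappa$. Hence

$$\log\frac{2d}l\ge\max\Big(1,\ \log\frac{2K'}\kappa-11\Big)\ge\frac1{12}\log\frac{2K'}\kappa ,$$

and $\varphi(l,d)=\Omega(\varphi(\kappa,K'))$. $\square$

## Appendix C: Extended Formulation for the APAS Polytope

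### C.1 Links through a Hub

Let $\Lambda(u,v)$ be the convex hull of the links from $u$ to $v$. It is a network flow polytope with integral vertex capacities, so it is described by $O(m)$ linear constraints. The same holds for the first and last connections once their endpoints are fixed.

Fix a set $O$ of $K-\kappa$ required arcs with a hub $c$ and no consecutive pair.

**Lemma 8.** There are polytopes $\Lambda_o^-,\Lambda_o^+,\Lambda_o^0$ for $o\in O$, each described by $O(m)$ constraints, such that for all distinct $a,b\in O$,

$$\Lambda(h(a),t(b))=\Lambda_a^-+\Lambda_b^++\sum_{o\in O\setminus\{a,b\}}\Lambda_o^0 .$$

*Proof.* Let $V_o$ be the set of vertices that, in $D-c$, are reachable from $h(o)$ and can reach $t(o)$. These sets are disjoint, because $c$ is a hub. Let $V^-$ consist of the other vertices reachable in $D-c$ from the head of some arc of $O$. Let $V^+$ be the rest of $V\setminus\{c\}$. Every circuit of $D-c$ lies within one class of this partition.

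A link for $(a,b)$ consists of a trip through $c$ and circuits of $D-c$. By the hub property, the vertices of the trip before $c$ lie in $V^-\cup V_a$, and those after $c$ lie in $V^+\cup V_b$. The link therefore consists of the following parts, which can be chosen independently:

- a path from $h(a)$ to $c$ through $V^-\cup V_a$, with disjoint circuits in that set;
- a path from $c$ to $t(b)$ through $V^+\cup V_b$, with disjoint circuits in that set;
- disjoint circuits in $V_o$, for each $o\ne a,b$.

Their convex hulls are the required polytopes, and each is again a network flow polytope. $\square$

**Lemma 9.** Let $B$ be a polytope, and let $g_1,\dots,g_l$ be affine functions that are nonnegative on $B$. Let $\Lambda_1,\dots,\Lambda_l$ be nonempty polytopes, each described by $O(m)$ constraints. Then

$$\Big\{(b,y):b\in B,\ y\in\sum_ig_i(b)\Lambda_i\Big\}$$

is the convex hull of its points for which $b$ is a vertex of $B$. Its extension complexity is at most $\mathrm{xc}(B)+O(lm)$.

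*Proof.* If $\Lambda_i=\{y:M_iy\le d_i\}$, the set is described by $b\in B$, $y=\sum_iy_i$ and $M_iy_i\le g_i(b)d_i$. It is therefore convex and has the stated size. Write any of its points as $(b,\sum_ig_i(b)p_i)$ with $p_i\in\Lambda_i$. For fixed $p_i$ this expression is affine in $b$, so a decomposition of $b$ into vertices also decomposes the point. $\square$

### C.2 Proof of the Upper Bound in Theorem 1

*Proof.* Given a service order, let $\Pi_0$ be the set of positions of the $\kappa$ arcs outside $O$. Let $\Pi$ consist of these positions and their neighbours, and let $A^*$ be the set of arcs in the positions $\Pi$. Call $(\Pi_0,A^*)$ the *pattern* of the order. Since $|A^*\cap O|\le2\kappa$, the number of patterns is at most

$$\Big(\sum_{i\le\kappa}\binom Ki\Big)^3=2^{O(\varphi(\kappa,K))}.$$

Fix a pattern. The placements of $A_R\setminus A^*$ in the positions outside $\Pi$ are the vertices of an assignment polytope.

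The placements of $A^*$ in $\Pi$ correspond to the source-sink paths of an acyclic network of Held–Karp type [14]. The positions are filled in increasing order, and a node records the set of arcs placed so far and the last of them. An arc outside $O$ is allowed exactly at the positions of $\Pi_0$. This network has $O(8^\kappa K^2)$ arcs.

Let $B$ be the product of its unit flow polytope and the assignment polytope. The vertices of $B$ are the orders with the given pattern. Each $x_a^k$ is a linear function on $B$. If $k-1$ and $k$ both lie in $\Pi$, so is the indicator $g_{ab}^k$ that they hold $a$ and $b$.

For $2\le k\le K$, if $k-1$ or $k$ lies in $\Pi_0$, impose

$$y^k\in\sum_{a,b}g_{ab}^k\,\Lambda(h(a),t(b)).$$

Otherwise impose

$$y^k\in\sum_{o\in O}\Big(x_o^{k-1}\Lambda_o^-+x_o^k\Lambda_o^++(1-x_o^{k-1}-x_o^k)\Lambda_o^0\Big).$$

The first and last connections depend on one required arc each. They are treated in the same way, with coefficients $x_a^1$ and $x_a^K$.

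All coefficients are nonnegative on $B$. At each vertex of $B$, Lemma 8 shows that these conditions describe exactly the convex hull of the feasible connections. By Lemma 9, they describe the convex hull of all solutions with the given pattern, using $O(8^\kappa K^2+K^3m)$ inequalities. Balas's theorem, applied to all patterns, completes the proof. $\square$

### C.3 Proof of Theorem 2

*Proof.* For $P'$, redefine a link from $u$ to $u$ so that its circuits avoid $u$. For $P''$, let a link be a path alone. Define switches by (10) with the corresponding links.

Inequality (4) and Lemmas 3(i), 4 and 7 hold with the same proofs. In Lemma 5, the absence of consecutive pairs served only to exclude the circuit of $D_0$ from the links for $(o,f)$ and $(e,o')$. It is now excluded in any case, so that hypothesis can be dropped.

In Lemma 6 we can therefore skip the case of a consecutive pair and use $\kappa'$ and $K$ in place of $\kappa$ and $K'$. Lemma 4 still supplies two independent pairs, since $\kappa'/2+3<\kappa'$, and the counting argument applies with $d=\lfloor K/600\rfloor$. Sect. B.3 then gives the lower bound for both $P'$ and $P''$.

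For the upper bound on $P'$, take a set $O$ of $K-\kappa'$ arcs with a hub $c$. Every link between distinct arcs of $O$ now has all its circuits in $D-c$, even if the arcs are consecutive. Hence Lemma 8 holds. The new polytopes $\Lambda(u,u)$ are faces of the old ones, and Sect. C.2 applies with $\kappa'$ in place of $\kappa$. $\square$
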